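# Sharp Fluctuation Bounds for Hub Neighbor Degrees in Assortative Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two assortative networks can share a degree distribution and an average neighbor-degree profile while their individual hubs vary by very different amounts. We determine how small this variation can be in the local limit of an inhomogeneous random graph. Let expected degrees be Pareto with tail index $a>2$, and let the neighbor profile be $\rho_0+\beta\ell^\gamma$ at large expected degree $\ell$, with $0<\gamma<1$. For the mean neighbor degree of a degree-$k$ vertex, Hui and Wang proposed a normal calibration at scale $k^{\gamma-1/2}$. We prove that some kernel attains it if and only if $a>2+\gamma$. Otherwise the smallest attainable scale is $k^{\gamma/2}$. In each regime, a lower bound for all kernels is matched, with its constant, by an explicit kernel with a Gaussian limit. We also find the optimal exponents for concentration uniformly over latent types and, when $a>3$, for the standard deviation. Finally, we determine the largest degree up to which a finite simple graph can follow such a tail and profile within constant factors. Its exponent jumps at the same threshold.

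**Keywords:** Neighbor degree, assortativity, inhomogeneous random graph, anti-concentration, structural cutoff.

## 1 Introduction

In an assortative collaboration network, prolific authors have well-connected coauthors on average. This can happen in two ways. Nearly all coauthors of a prolific author may be moderately well connected. Alternatively, a few may be as prolific as the author while the rest are peripheral. The averages can agree, but the second arrangement makes each author's neighborhood much noisier. This paper shows that heavy degree tails can force the noisier arrangement.

The question matters for the diagnostics of Hui and Wang (2026), which use the statistic

$$\bar D_k=\frac1k\sum_{v\in\mathcal N(\varnothing)}D(v),\qquad D(\varnothing)=k .$$

Their tests compare $\bar D_k$ with its null mean $m_k$, so the null fluctuation sets the size of the departures they can detect. Consider an inhomogeneous random graph (IRG) in which $m_k$ grows like $k^\gamma$. Hui and Wang attribute the fluctuation to uncertainty about the root's latent type, which gives a normal limit at scale $k^{\gamma-1/2}$. Their argument uses a bounded-variance condition that such kernels cannot satisfy (Remark 2.2). It therefore leaves open whether this scale is ever attained, and whether a smaller one is possible.

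Neighbor-degree profiles go back to Pastor-Satorras et al. (2001). Their limit laws are known for several specific scale-free null models (Yao et al. 2018; Stegehuis 2019). Weber and Porto (2007) build a joint degree distribution from a prescribed degree law and profile. These works analyze particular models, whereas we optimize over all kernels with a given degree law and profile.

Our starting point is the symmetry between the two ends of an edge. It is known as degree detailed balance, and it is a case of the mass transport principle (Aldous and Lyons 2007). Boguñá et al. (2003) used it to show that neighbor degrees diverge on average when degrees have infinite variance. For finite graphs, Boguñá et al. (2004) argued that assortativity lowers the structural cutoff, and Menche et al. (2010) studied maximally assortative networks. Weber and Porto (2007) chose a cutoff for power-law profiles on numerical grounds and did not derive it.

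We obtain four results.

1. For any kernel with finite means satisfying $m_k\to\infty$ and $m_k=o(k)$, an infinite mean number of three-step walks forces fluctuations of order at least $\sqrt{m_k}$ along infinitely many degrees. No power law is assumed, and the constant is sharp.
2. For Pareto expected degrees with index $a>2$ and a power profile with exponent $\gamma\in(0,1)$, the optimal scale is $k^{\gamma/2}$ if $a\le2+\gamma$ and $k^{\gamma-1/2}$ otherwise. Strictly below the threshold, the single-hub test at the Hui–Wang scale has asymptotic size at least $1-1/e$, for every kernel and outside a density-zero set of degrees.
3. In the same class, we find the optimal exponent for concentration at every large latent type. For $a>3$ we also find the optimal exponent of the standard deviation.
4. For the same range of $a$ and $\gamma$, we determine the order of the structural cutoff over all finite simple graphs that match the tail and profile within constant factors.

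Section 2 describes the local limit and the class of kernels. Section 3 states the fluctuation results, and Section 4 treats finite graphs. Section 5 concludes, and the appendix contains all proofs. We write $\Phi$ for the standard normal distribution function and $|\alpha|$ for the total mass of a measure $\alpha$. Constants denoted by $C$ may change from line to line.

## 2 Local Limits and Reciprocity

### 2.1 Inhomogeneous random graphs

Let $\kappa\ge0$ be a symmetric integrable kernel on a type space $(\mathcal S,\mu)$. Put

$$\lambda(x)=\int\kappa(x,y)\,\mu(dy)\in(0,\infty),\qquad Q_x(dy)=\frac{\kappa(x,y)\,\mu(dy)}{\lambda(x)} .$$

The IRG gives $n$ vertices independent types from $\mu$ and joins each pair independently with probability $\min\{\kappa/n,1\}$. For irreducible, almost everywhere continuous kernels, its local limit is a multi-type Poisson branching process (Bollobás et al. 2007; van der Hofstad 2024, Chap. 3). Section 3 concerns the following part of that process, which is defined for every kernel.

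The root has type $X\sim\mu$ and expected degree $\Lambda=\lambda(X)$. Given $X=x$, its degree $D$ is Poisson with mean $\lambda(x)$. Independently of $D$, draw i.i.d. types $Y_i\sim Q_x$ and degrees $\xi_i=1+\mathrm{Poisson}(\lambda(Y_i))$. The first $D$ of these describe the neighbors. We write $(Y,\xi)$ for a generic pair, and set $S_k=\xi_1+\dots+\xi_k$ and $\bar D_k=S_k/k$.

Let $P^x$ denote conditioning on $X=x$, and let $P_k$ denote conditioning on $D=k$. Define

$$p_k=P(D=k),\qquad m_k=E_k\bar D_k,\qquad s_k^2=\operatorname{Var}_k\bar D_k,$$

$$\rho(x)=E^x\lambda(Y),\qquad \sigma^2(x)=\operatorname{Var}^x\xi=\rho(x)+\operatorname{Var}^x\lambda(Y).$$

Conditioning on $X$ gives

$$s_k^2=\frac{E_k\sigma^2(X)}k+\operatorname{Var}_k\rho(X),\qquad\text{and hence}\qquad E_k\xi^2\le ks_k^2+m_k^2. \tag{1}$$

### 2.2 Reciprocity

The edge measure $\pi(dx,dy)=\kappa(x,y)\mu(dx)\mu(dy)$ is symmetric. Since $kP(\mathrm{Poisson}(\ell)=k)=\ell P(\mathrm{Poisson}(\ell)=k-1)$, the array

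$$J(k,j):=kp_kP_k(\xi=j)=\iint P\bigl(\mathrm{Poisson}(\lambda(x))=k-1\bigr)P\bigl(\mathrm{Poisson}(\lambda(y))=j-1\bigr)\,\pi(dx,dy)$$

is symmetric too. We call both symmetries *reciprocity*.

### 2.3 Kernels with a prescribed profile

Fix $a>2$, $0<\gamma<1$, $\ell_0>0$, $\beta>0$ and $\rho_0\ge0$. Let $\nu$ be the Pareto law with density $f(\ell)=a\ell_0^a\ell^{-a-1}$ on $[\ell_0,\infty)$. Put

$$r(\ell)=\rho_0+\beta\ell^\gamma,\qquad b_k=r'(k)\sqrt k=\beta\gamma k^{\gamma-1/2}.$$

**Definition 2.1 (Profile class).** The class $\mathcal C(a,\gamma)$ consists of all kernels, on arbitrary type spaces, for which $\Lambda\sim\nu$ and $E[\rho(X)\mid\Lambda=\ell]=r(\ell)$ for all large $\ell$. A kernel is *one-dimensional* if $\mathcal S=[\ell_0,\infty)$ and $\lambda(x)=x$.

All kernels in the class have the same degree distribution, and they satisfy $m_k\sim\beta k^\gamma$ (Lemma A.1). The one-dimensional members are assortative of index $\vartheta=1-\gamma$ in the sense of Hui and Wang (2026, Definition 3.10). For these kernels, the conclusion of their Proposition 3.11 reads

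$$\frac{\bar D_k-m_k}{b_k}\xrightarrow{d}N(0,1)\quad\text{under }P_k. \tag{2}$$

**Remark 2.2 (The variance condition).** Hui and Wang derive (2) from their Theorem 3.6. Its condition (V2) requires $\sigma^2(X)$ to converge in $P_k$-probability to a finite constant. For a one-dimensional kernel in $\mathcal C(a,\gamma)$, however, $\sigma^2(X)\ge\rho(X)\to\infty$. Thus (V2) fails, and their argument does not establish (2) for any such kernel. Their rank-one and preferential attachment results are not affected by this point.

## 3 Optimal Fluctuations of the Mean Neighbor Degree

### 3.1 A lower bound for general kernels

The sum $\sum_kk^2m_kp_k=E[DS_D]$ is the mean number of three-step walks per vertex. Its divergence limits the concentration of $\bar D_k$.

**Theorem 3.1 (Square-root lower bound).** *Consider any kernel for which every $m_k$ is finite, $m_k\to\infty$ and $m_k=o(k)$. Put $Z_k=(\bar D_k-m_k)/\sqrt{m_k}$.*

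*(i) Suppose $\sum_kk^2m_kp_k=\infty$. Then either the laws of $Z_k$ under $P_k$ are not tight, or some subsequential weak limit has variance in $[1,\infty]$. In particular, $\bar D_k-m_k$ is not $o_P(\sqrt{m_k})$.*

*(ii) Suppose $\sum_kk^3m_kp_k=\infty$ and every $s_k$ is finite. Then $\limsup_ks_k^2/m_k\ge1$.*

To see the mechanism, weight each edge by the product of its endpoint degrees. Under the condition in (i), vertices of much smaller degree cannot absorb all the weight carried by hubs. Hubs must then draw part of their neighbor-degree sum from vertices of comparable or larger degree. There are only of order $m_k$ such neighbors at most, and their number has Poisson noise.

### 3.2 The threshold for power-law profiles

In $\mathcal C(a,\gamma)$ we have $k^2m_kp_k\asymp k^{1+\gamma-a}$. Theorem 3.1(i) therefore applies exactly when $a\le2+\gamma$. The next theorem gives a coverage bound below this threshold, and a second bound that holds for every $a>2$.

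**Theorem 3.2 (Coverage bounds).** *Let $\kappa\in\mathcal C(a,\gamma)$.*

*(i) If $a<2+\gamma$, $w_k=o(k^{\gamma/2})$ and $\eta>0$, then*

$$P_k(|\bar D_k-m_k|\le w_k)\le e^{-1}+\eta$$

*for all $k$ outside a set of natural density zero.*

*(ii) For every $z>0$,*

$$\liminf_{k\to\infty}P_k(|\bar D_k-m_k|\le zb_k)\le2\Phi(z)-1 .$$

Part (ii) says that no kernel improves on (2), even in the constant. Two constructions match Theorems 3.1 and 3.2(ii).

**Theorem 3.3 (Matching kernels).** *The class $\mathcal C(a,\gamma)$ contains irreducible, almost everywhere continuous, one-dimensional kernels with the following properties.*

*(i) For every $a>2$, there is a kernel with $(\bar D_k-m_k)/\sqrt{m_k}\xrightarrow{d}N(0,1)$. If $a>3$, it also satisfies $s_k^2\sim m_k$.*

*(ii) For every $a>2+\gamma$, there is a kernel satisfying (2).*

We call these the *diagonal* and *descending* kernels. In the first, a type-$x$ hub has about $\beta x^\gamma$ neighbors of nearly its own type, and its other neighbors have bounded type. In the second, almost all its neighbors have type close to $r(x)$. Each such edge adds a very large term to the neighbor sum at its lower end. We prevent this from affecting typical vertices by directing the edges to a sparse set of types.

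**Corollary 3.4 (Range of the Hui–Wang calibration).** *Some kernel in $\mathcal C(a,\gamma)$ satisfies (2) if and only if $a>2+\gamma$, that is, $a>3-\vartheta$. For every $a>2$, some one-dimensional kernel in the class violates (2).*

This follows from Theorems 3.1(i) and 3.3, because $b_k=o(\sqrt{m_k})$.

For the effect on testing, consider the single-hub rule that rejects when $|\bar D_k-m_k|>zb_k$, with $z$ fixed. If $a<2+\gamma$, Theorem 3.2(i) shows that its null rejection probability is at least $0.63$ at all degrees outside a set of density zero. This holds for every kernel in the class, even when $m_k$ is known exactly.

### 3.3 Uniform and mean-square fluctuations

A limit law ignores rare types. A calibration conditional on the type cannot ignore them, and neither can standardization by $s_k$, which Hui and Wang use in their simulations. We therefore define

$$\chi_U(\kappa)=\inf\Bigl\{\chi:\lim_{L\to\infty}\sup_{x:\lambda(x)\ge L}P^x\bigl(|\bar D_D-m_D|>D^\chi\bigr)=0\Bigr\},\qquad \chi_S(\kappa)=\limsup_{k\to\infty}\frac{\log s_k}{\log k}.$$

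The convention on $\{D=0\}$ is immaterial. Set

$$u=\frac{1-\gamma}\gamma,\qquad \chi_1=1-(a-2)u,\qquad \chi_2=\frac{1-(a-3)u}2 .$$

Let $\langle t\rangle$ denote the point of the interval $[\gamma-\frac12,\frac\gamma2]$ closest to $t$.

**Theorem 3.5 (Optimal exponents).** *For $0<\gamma<1$,*

$$\min_{\kappa\in\mathcal C(a,\gamma)}\chi_U(\kappa)=\langle\min\{\chi_1,\chi_2\}\rangle\quad(a>2),\qquad \min_{\kappa\in\mathcal C(a,\gamma)}\chi_S(\kappa)=\langle\chi_2\rangle\quad(a>3).$$

*Each minimum is attained by the diagonal or the descending kernel.*

The exponents $\chi_1$ and $\chi_2$ describe edges that reach a degree-$k$ vertex from degree $k^{1/\gamma}$. They measure, respectively, the contributions of these edges to the mean and to the standard deviation of $\bar D_k$.

For example, take $\gamma=1/2$. The optimal exponent in probability jumps from $1/4$ to $0$ as $a$ passes $5/2$. The uniform exponent falls linearly from $1/4$ to $0$ on $[11/4,3]$. The standard deviation exponent does so on $[7/2,4]$.

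## 4 The Structural Cutoff in Finite Graphs

The local limit lets $n$ grow before $k$. In a finite graph, the profile itself may become impossible at large degrees. Let $n(k)$ count the vertices of degree $k$, and let $T_k$ be the average of their mean neighbor degrees.

Fix $C_0\ge1$, and let $K$ be a power of two. A simple graph on $n$ vertices *follows the profile up to $K$* if:

- **(F1)** at most $C_0nk^{-a}$ vertices have degree at least $k$, for every $k\ge1$;
- **(F2)** at least $nk^{-a}/C_0$ vertices have degree in $[k,2k)$, for $k=1,2,4,\dots,K$;
- **(F3)** $k^\gamma/C_0\le T_k\le C_0k^\gamma$ whenever $1\le k<2K$ and $n(k)>0$.

**Theorem 4.1 (Assortative cutoff).** *Let $a>2$ and $0<\gamma<1$, and put*

$$\zeta=\begin{cases}1/(a+\gamma),&a<2+\gamma,\\ 1/\max\{a,\,1+a\gamma\},&a\ge2+\gamma.\end{cases}$$

*Every simple graph that follows the profile up to $K$ has $K=O(n^\zeta)$, with a constant depending only on $a$, $\gamma$ and $C_0$. If $C_0$ is large enough in terms of $a$ and $\gamma$, then for all large $n$ some simple graph follows the profile up to $K\asymp n^\zeta$.*

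The exponent jumps at $a=2+\gamma$. Equality belongs to the upper regime here because (F3) allows a constant factor of slack. The profile can reach the natural maximum degree $n^{1/a}$ exactly when $a\ge2+\gamma$ and $a(1-\gamma)\ge1$. Outside that range, no simple graph with this tail supports the local-limit centering all the way up to degree $n^{1/a}$, where a maximum-degree test operates.

## 5 Conclusion

A Pareto degree law and a sublinear power profile do not determine the fluctuation of a hub's mean neighbor degree. They do determine its smallest possible scale, whose exponent jumps by $(1-\gamma)/2$ at $a=2+\gamma$. Above the threshold, the calibration proposed by Hui and Wang is optimal but holds only for suitable kernels. At or below it, no kernel achieves that calibration. A test against an assortative null must therefore use the spread of the neighbor-degree distribution as well as its mean.

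We have not determined whether $e^{-1}$ is sharp in Theorem 3.2(i), or the optimal value of $\chi_S$ when $a\le3$. Null laws for statistics that pool many hubs of one finite assortative graph are also left for future work.

## Appendix A. Proofs

### A.1 Auxiliary lemmas

We use the Berry–Esseen inequality (Petrov 1975, Chap. V). For i.i.d. summands with variance $\sigma^2$ and centered third absolute moment $\mu_3$, the standardized sum of $k$ terms is within $C\mu_3/(\sigma^3\sqrt k)$ of $N(0,1)$ in Kolmogorov distance. Hence a sum $V$ of i.i.d. terms in $[0,\tau]$, with total variance $v>0$, satisfies

$$\sup_tP(|V-t|\le w)\le2\Phi(w/\sqrt v)-1+C\tau/\sqrt v\le C(w+\tau)/\sqrt v. \tag{3}$$

The same bound holds for a compound Poisson sum with jumps in $[0,\tau]$. To see this, split the sum into $n$ i.i.d. pieces and let $n\to\infty$.

**Lemma A.1 (Posterior estimates).** *Let $\kappa\in\mathcal C(a,\gamma)$. Then $p_k\sim f(k)$, every $m_k$ is finite, and $m_k=1+r(k)+O(k^{\gamma-1})$. Under $P_k$, the density of $\Lambda$ is $O(k^{-1/2})$, and both $(\Lambda-k)/\sqrt k$ and $(r(\Lambda)-r(k))/b_k$ converge in law to $N(0,1)$. Moreover,*

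$$E_k\Lambda^q=k^q(1+O(1/k))\quad(q>0),\qquad E_k(r(\Lambda)-r(k))^2=O(b_k^2).$$

*For fixed $L$, $E_k[\xi;\Lambda\le L]$ decays faster than every power of $k$. If $a>3$, so does $E_k[\xi^2;\Lambda\le L]$.*

*Proof.* For $k>a$, the posterior of $\Lambda$ is $\mathrm{Gamma}(k-a,1)$ conditioned on $[\ell_0,\infty)$, as Hui and Wang observe. The conditioning removes superpolynomially small mass. The claims about $p_k$ and $\Lambda$ follow from Stirling's formula, the gamma moments, the gamma central limit theorem and the delta method.

Reciprocity gives $\ell_0E\lambda(Y)^q\le E[\Lambda\lambda(Y)^q]=E\Lambda^{1+q}$. Thus $E\xi<\infty$, and $E\xi^2<\infty$ if $a>3$. In particular every $m_k$ is finite. The last two claims follow from

$$E_k[\xi^q;\Lambda\le L]\le \frac{L^k\,E\xi^q}{k!\,p_k}.$$

Finally, $X$ and $D$ are independent given $\Lambda$. So $m_k=1+E_kr(\Lambda)$ up to a superpolynomially small error, which gives the expansion of $m_k$. ∎

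Put $\phi(t)=t(1+r(t))$. Under $P^x$ with $\ell=\lambda(x)\to\infty$, we have $D=\ell+O_P(\sqrt\ell)$. Lemma A.1 and Taylor's formula give

$$Dm_D=\phi(\ell)+\phi'(\ell)(D-\ell)+O_P(\ell^\gamma). \tag{4}$$

This is uniform in $x$, because the law of $D$ depends only on $\ell$.

The next lemma uses the chain argument of Littlewood–Offord theory. Poisson-type bounds with the constant $1/e$ appear in Fox et al. (2021).

**Lemma A.2 (Anti-concentration).** *Let $h,M,w>0$ depend on $k$ and satisfy $h\le M$, $M=o(hk)$ and $w^2=o(hM)$. Put $S_k^<=\sum_{i\le k}\xi_i\mathbf 1\{\xi_i<h\}$. For fixed $\delta\in(0,1)$, uniformly over all laws of nonnegative i.i.d. $\xi_i$,*

$$P\bigl(|S_k-M|\le w,\ S_k^<\le(1-\delta)M\bigr)\le e^{-1}+o(1).$$

*Proof.* Take any sequence of laws and call the event $\mathcal E$. We may pass to subsequences. Choose $\tau$ with $w+M/k=o(\tau)$ and $\tau^2=o(hM)$. Then $\tau=o(M)$ and $n_0:=\lfloor2M/\tau\rfloor=o(k)$.

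Let $N$ count the terms exceeding $\tau$. On $\mathcal E$ we have $N\le n_0$, so we may assume $P(\xi\le\tau)>0$. Up to order, represent the sample as

$$\xi_1^+,\dots,\xi_N^+,\ \xi_{N+1}^-,\dots,\xi_k^- .$$

Here $N$ is binomial, $\xi_i^+$ has the law of $\xi$ given $\xi>\tau$, and $\xi_i^-$ has the law of $\xi$ given $\xi\le\tau$. All these variables are independent. Put $v=k\operatorname{Var}\xi^-$.

If $v/\tau^2\to\infty$, condition on $N\le n_0$ and on the $\xi_i^+$. Then (3) gives $P(\mathcal E)\to0$. So assume $v=O(\tau^2)$.

If $kE\xi^->3M$, then for $N\le n_0$ the small terms have total mean at least $3M/2$ and variance $o(M^2)$. Again $P(\mathcal E)\to0$. So assume also that $E\xi^-\le3M/k=o(\min\{h,\tau\})$.

For $y\ge h\ge2E\xi^-$ we have $y\le4(y-E\xi^-)^2/h$. Therefore

$$kE[\xi^-;\xi^-\ge h]\le4v/h=o(M).$$

On $\mathcal E$, the terms of size at least $h$ sum to at least $\delta M-w$. Markov's inequality gives $P(\mathcal E,N=0)\to0$.

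By Chebyshev's inequality, $P(\max_{i\le n_0}\xi_i^->\tau/2)=O(n_0/k)\to0$. Outside this event, the sums

$$\sum_{i\le j}\xi_i^++\sum_{j<i\le k}\xi_i^-,\qquad1\le j\le n_0,$$

increase in steps larger than $\tau/2>2w$. At most one of them lies in $[M-w,M+w]$. Since $N$ is independent of these sums,

$$P(\mathcal E)\le\max_{1\le j\le n_0}P(N=j)+o(1).$$

Maximizing over the binomial parameter gives $P(N=j)\le G(j)G(k-j)/G(k)$, where $G(j)=j^je^{-j}/j!$. The function $G$ decreases, and $G(1)=e^{-1}$. Stirling's formula gives $G(k-n_0)/G(k)\to1$, which completes the proof. ∎

### A.2 Proof of Theorem 3.1

*Proof of part (i).* **Step 1: reciprocity.** Put

$$F(k,j)=kj\bigl(\min\{j/k,2\}-1\bigr),\qquad q_k=\frac{E_k[\xi\min\{\xi,2k\}]}{km_k}.$$

Since $\min\{t,2\}+\min\{1/t,2\}\ge2$, we have $F(k,j)+F(j,k)\ge0$. Also $F(k,j)\ge0$ for $j>k$. The symmetry of $J$ gives, for every $K$,

$$0\le\sum_{k\le K}\sum_jJ(k,j)F(k,j)=\sum_{k\le K}k^2m_kp_k(q_k-1).$$

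The weights have infinite sum, so $\limsup_kq_k\ge1$.

**Step 2: very large neighbors do not carry the mean.** Suppose that $(Z_k)$ is tight. Set

$$M=km_k,\qquad h=k\sqrt{m_k},\qquad w=hm_k^{1/8}.$$

These satisfy the conditions of Lemma A.2, and $Z_k=(S_k-M)/h$. Tightness implies $P^X(|S_k-M|\le w)\to1$ in $P_k$-probability. By the lemma, for each $\delta\in(0,1/2)$,

$$P^X\bigl(S_k^<>(1-\delta)M\bigr)\ge1/2 \tag{5}$$

with $P_k$-probability tending to one.

Define $\psi(x)=E^xS_k^</M$ and $\bar\psi(x)=E^xS_k/M$. Then $\operatorname{Var}^xS_k^<\le hM\psi(x)$ and $h=o(M)$. By Chebyshev's inequality, (5) fails for large $k$ whenever $\psi(X)\le1-2\delta$. Hence $E_k(1-\psi(X))_+\to0$. Since $\psi\le\bar\psi$ and $E_k\bar\psi(X)=1$, both $\psi(X)$ and $\bar\psi(X)$ tend to $1$ in $L^1(P_k)$.

Now put

$$H_k(x)=\frac{E^x[\xi\min\{\xi,2k\};\,\xi<h]}{km_k}.$$

We have $0\le H_k\le2\psi$, so the variables $H_k(X)$ are uniformly integrable. Also

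$$E_kH_k(X)\ge q_k-2E_k[\bar\psi(X)-\psi(X)]=q_k-o(1).$$

Along a subsequence, therefore, $Z_k\xrightarrow{d}Z$ and $H_k(X)\xrightarrow{d}H$, with $1\le EH\le2$.

**Step 3: the limit variance.** Let $\xi'$ be an independent copy of $\xi$ given $X$. Then

$$\frac k{2h^2}E^X[(\xi-\xi')^2;\,\xi,\xi'<h]\ge P^X(\xi<h)H_k(X)-\frac{m_k}k\psi(X)^2=H_k(X)-o_P(1),$$

because $P^X(\xi\ge h)\le m_k\bar\psi(X)/h$. For $|y|\le|t|\le1$ we have $1-\cos y\ge\frac{y^2}2(1-\frac{t^2}{12})$. Hence, for $|t|\le1$,

$$|E^Xe^{itZ_k}|\le\exp\Bigl\{-\frac k2E^X\Bigl[1-\cos\frac{t(\xi-\xi')}h\Bigr]\Bigr\}\le\exp\Bigl\{-\frac{t^2}2\Bigl(1-\frac{t^2}{12}\Bigr)H_k(X)+o_P(1)\Bigr\}.$$

The left side is bounded by one, so passing to the limit gives

$$|Ee^{itZ}|\le E\exp\Bigl\{-\frac{t^2}2\Bigl(1-\frac{t^2}{12}\Bigr)H\Bigr\}.$$

If $EZ^2<\infty$, expanding both sides at $t=0$ yields $\operatorname{Var}Z\ge EH\ge1$. Otherwise the variance is infinite. ∎

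*Proof of part (ii).* By (1), every $E_k\xi^2$ is finite. In the sum $\sum_{k\le K}\sum_jJ(k,j)kj(j-k)$, the terms with $j\le K$ cancel and the others are nonnegative. Thus

$$\sum_{k\le K}k^2p_kE_k\xi^2\ge\sum_{k\le K}k^3m_kp_k .$$

If $\limsup s_k^2/m_k<1$, then (1) and $m_k=o(k)$ give $E_k\xi^2\le(1-\delta)km_k$ for some $\delta>0$ and all large $k$. This contradicts the display as $K\to\infty$. ∎

### A.3 Proof of Theorem 3.2

*Proof of part (i).* Put $d=2+\gamma-a>0$, so that $k^2m_kp_k\asymp k^{d-1}$. Fix $\varepsilon\in(0,1)$ and let $\theta_k=E_k[\xi;\xi<\varepsilon k]/m_k$. Reciprocity gives

$$\sum_{k\le K}k^2m_kp_k\theta_k=\sum_{k\le K}\sum_{j<\varepsilon k}kjJ(k,j)\le\sum_{j\le\varepsilon K}j^2m_jp_j\le C(\varepsilon K)^d, \tag{6}$$

with $C$ independent of $\varepsilon$.

Apply Lemma A.2 given $X$, with $h=\varepsilon k$, $M=km_k$, $w=kw_k$ and $\delta=1/2$. Markov's inequality gives $P_k(S_k^<>M/2)\le2\theta_k$. Hence

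$$P_k(|\bar D_k-m_k|\le w_k)\le e^{-1}+o(1)+2\theta_k .$$

Every large exceptional $k$ therefore has $\theta_k>\eta/4$. By (6), at most $C\varepsilon^dK/\eta$ such $k$ lie in $(K/2,K]$. Since $\varepsilon$ is arbitrary, the exceptional set has density zero. ∎

*Proof of part (ii).* Let $\mathcal E=\{|\bar D_D-m_D|\le zb_D\}$. We prove the stronger statement

$$\limsup_{L\to\infty}\ \sup_{x:\lambda(x)\ge L}P^x(\mathcal E)\le2\Phi(z)-1. \tag{7}$$

Fix $\varepsilon\in(0,\gamma)$ and $z'>z$. Write $\ell=\lambda(x)$ and $\tau=\phi'(\ell)\sim(1+\gamma)\beta\ell^\gamma$, and put $t_x=E^x\min\{\xi,\tau\}$.

Suppose first that $t_x\ge(1+\varepsilon)\beta\ell^\gamma$. The sum $\sum_{i\le D}\min\{\xi_i,\tau\}$ is at most $S_D$. It has mean $\ell t_x$ and variance $O(\ell^{1+2\gamma})$. On $\mathcal E$, however, $S_D=(1+o_P(1))\beta\ell^{1+\gamma}$. Chebyshev's inequality gives $P^x(\mathcal E)=o(1)$.

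Suppose instead that $t_x<(1+\varepsilon)\beta\ell^\gamma$. The compound Poisson sums

$$V_+=\sum_{i\le D}(\xi_i-\tau)_+,\qquad V_-=\sum_{i\le D}(\tau-\xi_i)_+$$

are independent. By (4), outside an event of probability $o(1)$, the event $\mathcal E$ forces $V_+-V_-=S_D-\tau D$ into a deterministic interval of length $2z'\beta\gamma\ell^{\gamma+1/2}$. The jumps of $V_-$ lie in $[0,\tau]$, and

$$\operatorname{Var}V_-=\ell E^x(\tau-\xi)_+^2\ge\ell(\tau-t_x)^2\ge(\gamma-\varepsilon-o(1))^2\beta^2\ell^{1+2\gamma}.$$

Conditioning on $V_+$ and applying (3) gives

$$P^x(\mathcal E)\le2\Phi\Bigl(\frac{z'\gamma}{\gamma-\varepsilon}\Bigr)-1+o(1).$$

All errors are uniform in $x$. Letting $\varepsilon\downarrow0$ and $z'\downarrow z$ proves (7).

Finally, put $K'=K-K^{2/3}$. The probability $P(D\ge K,\Lambda<K')$ is superpolynomially small, and $P(\Lambda\ge K')\sim P(D\ge K)$. So (7) gives $\limsup_KP(\mathcal E\mid D\ge K)\le2\Phi(z)-1$. This conditional probability is an average of the $P_k(\mathcal E)$ over $k\ge K$, and the claim follows. ∎

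### A.4 Proof of Theorem 3.3

Take $\mathcal S=[\ell_0,\infty)$, $\mu=\nu$ and $\nu^*(dx)=x\,\nu(dx)$. A symmetric, absolutely continuous measure $\pi$ with marginal $\nu^*$ defines a kernel $\kappa=d\pi/d(\nu\otimes\nu)$ with $\lambda(x)=x$.

Let $B=[\ell_0,2\ell_0)$. Let $\nu_B$ be the normalized restriction of $\nu^*$ to $B$, and let $\bar y$ be its mean. Throughout, $x_0>2\ell_0$ is a large integer with $\nu^*([x_0,\infty))<\nu^*(B)$.

**Lemma A.3 (Completion).** *Let $\pi^0(dx,dy)=\nu^*(dx)Q_x^0(dy)$ be a symmetric measure on $[2\ell_0,\infty)^2$ with an almost everywhere continuous density. Suppose $|Q_x^0|<1$ for all $x$. Then there is an irreducible, almost everywhere continuous kernel with $\lambda(x)=x$ and*

$$Q_x=Q_x^0+(1-|Q_x^0|)\nu_B\qquad(x\ge x_0).$$

*Proof.* Put $\alpha(dx)=(1-|Q_x^0|)\nu^*(dx)$, with $Q_x^0=0$ on $B$. Define

$$\alpha_+=\alpha|_{[x_0,\infty)},\qquad \alpha_-=\alpha|_{[\ell_0,x_0)}-|\alpha_+|\nu_B .$$

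By the choice of $x_0$, the measure $\alpha_-$ has positive density on $[\ell_0,x_0)$. The measure

$$\pi=\pi^0+\alpha_+\otimes\nu_B+\nu_B\otimes\alpha_++\frac{\alpha_-\otimes\alpha_-}{|\alpha_-|}$$

is symmetric, has marginal $\nu^*$, and gives the stated $Q_x$. Its density is almost everywhere continuous. It is positive on $\mathcal S\times B$, which implies irreducibility. ∎

*Proof of part (i): the diagonal kernel.* For each integer $j\ge x_0$, let $z_j$ be the barycenter of the measure $(r(x)-\bar y)\nu^*(dx)$ on $[j,j+1)$. On that interval put

$$g(x)=\frac{r(x)-\bar y}{z_j-\bar y},\qquad \alpha_j(dx)=g(x)\nu^*(dx).$$

Then $g(x)\sim\beta x^{\gamma-1}$, so $0<g<1$ for large $x_0$. Apply Lemma A.3 to $\pi^0=\sum_j\alpha_j\otimes\alpha_j/|\alpha_j|$. The barycenter of $\alpha_j$ is $z_j$, so

$$\rho(x)=g(x)z_j+(1-g(x))\bar y=r(x)\qquad(x\ge x_0).$$

Thus the kernel belongs to $\mathcal C(a,\gamma)$.

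Under $P^x$, the type $Y$ is within distance $1$ of $x$ with probability $g(x)$, and otherwise lies in $B$. Hence

$$\sigma^2(x)\sim\beta x^{1+\gamma},\qquad E^x\xi^3=O(x^{2+\gamma}). \tag{8}$$

Uniformly for $|x-k|\le k^{2/3}$, we have $\sigma^2(x)/k\sim m_k$, and the Berry–Esseen error is $O(k^{-\gamma/2})$. Therefore $(\bar D_k-1-r(X))/\sqrt{m_k}\xrightarrow{d}N(0,1)$ under $P_k$.

By Lemma A.1, $1+r(X)-m_k=O_P(b_k)=o_P(\sqrt{m_k})$. This proves the limit law. If $a>3$, then (1), (8) and Lemma A.1 also give $s_k^2\sim m_k$. ∎

*Proof of part (ii): the descending kernel.* The assumption $a>2+\gamma$ is equivalent to $\chi_1<\gamma$.

**Step 1: the receiving types.** For $j\ge3$ put $A_j=[j,j+1/\log j)$, and let $A=\bigcup_jA_j$. For $x\ge x_0$, let $R_x$ be the uniform law on $A_{\lceil r(x)\rceil}$. Its mean $\bar R_x$ lies in $(r(x),r(x)+2)$.

For a measurable $g:[x_0,\infty)\to[0,1]$, let $\pi^0$ be the sum of $g(x)\nu^*(dx)R_x(dy)$ and its transpose. Then

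$$Q_y^0=g(y)R_y+U_y^g,$$

where the first term is absent for $y<x_0$. The second term vanishes for $y\notin A$. For $y\in A_j$ it equals

$$U_y^g(dx)=\frac{\log j}{yf(y)}\,g(x)\,\mathbf 1\{x\ge x_0,\ \lceil r(x)\rceil=j\}\,\nu^*(dx).$$

The indicator selects an interval of length $O(j^{1/\gamma-1})$ on which $x\asymp j^{1/\gamma}$. Consequently,

$$\int x^q\,U_y^g(dx)\le C\|g\|_\infty\,y^{q/\gamma-(a-1)u}\log y\qquad(q=0,1,2), \tag{9}$$

with $C$ independent of large $x_0$. The exponent is negative for $q=0$. It equals $\chi_1$ for $q=1$, and $1+2\chi_2$ for $q=2$.

Note that $U_y^g=0$ unless $y\ge r(x_0)$. We may therefore take $x_0$ so large that $r(x_0)>2\ell_0$, $|U_y^g|<1$ for every $y$, and $U_y^g$ is supported above $\bar R_y$ for every $y\ge x_0$.

**Step 2: matching the profile exactly.** After completion, the condition $\rho(y)=r(y)$ for $y\ge x_0$ becomes

$$g(y)(\bar R_y-\bar y)+\int(x-\bar y)\,U_y^g(dx)=r(y)-\bar y. \tag{10}$$

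Write this as $g=g_0-\mathcal Tg$, where $g_0(y)=(r(y)-\bar y)/(\bar R_y-\bar y)$ and $\mathcal T$ is a positive linear operator. For large $x_0$ we have $g_0\in[1/2,1)$, and (9) gives

$$\|\mathcal T\|_\infty\le C\sup_{y\ge x_0}y^{\chi_1-\gamma}\log y\le1/4 .$$

Thus $g\mapsto g_0-\mathcal Tg$ is a contraction of the measurable $[0,1]$-valued functions into themselves. Let $g$ be its fixed point. It is piecewise continuous, by the formula for $U_y^g$.

Since $U_y^g$ is supported above $\bar R_y$, equation (10) implies $g(y)+|U_y^g|\le g_0(y)<1$. Lemma A.3 now gives a kernel in $\mathcal C(a,\gamma)$.

**Step 3: the limit law.** For $x\ge x_0$ outside $A$, we have $U_x^g=0$ and $1-g(x)=O(x^{-\gamma})$. So $Y$ is within distance $2$ of $r(x)$, except with probability $O(x^{-\gamma})$, when it lies in $B$. It follows that $\sigma^2(x)=O(x^\gamma)$.

For fixed $t$, the set $A\cap[k-t\sqrt k,k+t\sqrt k]$ has length $O(\sqrt k/\log k)$. Lemma A.1 then gives $P_k(X\in A)\to0$. By Chebyshev's inequality,

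$$\bar D_k-1-r(X)=O_P(k^{(\gamma-1)/2})=o_P(b_k).$$

Lemma A.1 also gives $(1+r(X)-m_k)/b_k\xrightarrow{d}N(0,1)$. This proves (2). ∎

### A.5 Proof of Theorem 3.5

**Upper bounds.** For both kernels, $m_D-1-r(x)=O_P(x^{\gamma-1/2})$ under $P^x$. For the diagonal kernel, (8) gives $\chi_U\le\gamma/2$. Theorem 3.3(i) gives $\chi_S=\gamma/2$ when $a>3$.

Now take the descending kernel, with $a>2+\gamma$. Write $\xi=\xi'+\xi''$, where $\xi''=\xi$ if $Y$ is drawn from the component $U_x^g$, and $\xi''=0$ otherwise. By (9),

$$E^x(\xi')^2=O(x^{2\gamma}),\qquad E^x\xi''=O(x^{\chi_1}\log x),\qquad E^x(\xi'')^2=O(x^{1+2\chi_2}\log x).$$

The mean absolute deviation of a nonnegative variable is at most twice its mean, and also at most its standard deviation. So for $x/2\le k\le2x$,

$$E^x|\bar D_k-1-r(x)|\le Cx^{\gamma-1/2}+Cx^{\min\{\chi_1,\chi_2\}}\log x .$$

Hence $\chi_U\le\max\{\gamma-\frac12,\min\{\chi_1,\chi_2\}\}$. When $a>3$, the same moment bounds, (1) and Lemma A.1 give $\chi_S\le\max\{\gamma-\frac12,\chi_2\}$.

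If $a\le2+\gamma$, both $\chi_1$ and $\chi_2$ exceed $\gamma/2$, and the diagonal kernel suffices. In every case, one of the two kernels meets the claimed value.

**Lower bounds.** By (7) and Theorem 3.2(ii), both exponents are at least $\gamma-\frac12$ for every kernel. Suppose that the exponent under consideration is less than $\gamma/2$, and choose $\chi$ strictly between it and $\gamma/2$. Then $\chi>\gamma-\frac12$.

Let $\Pi$ be the image of $\pi$ under $(x,y)\mapsto(\lambda(x),\lambda(y))$. It is symmetric, with marginal $\ell f(\ell)\,d\ell$. Put $I_L=[L,2L)$. We first prove that for large $L$,

$$\int_{\ell\in I_L}y\min\{y,L^\omega\}\,\Pi(d\ell,dy)\le CL^{2-a+2\chi}. \tag{11}$$

Here $\omega=1+\chi$ in the case of $\chi_U$, and $\omega=\infty$ in the case of $\chi_S$.

*Proof of (11) for $\chi_S$.* By (1), $E_k\xi^2\le Ck^{1+2\chi}$ for large $k$. Since $\xi$ and $D$ are independent given $X$,

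$$E[\xi^2;\Lambda\in I_L]\le2E[\xi^2;L/2\le D\le4L]\le CL^{1-a+2\chi}.$$

Use $E[\xi^2\mid Y]\ge\lambda(Y)^2$ and multiply by $2L$.

*Proof of (11) for $\chi_U$.* Let $\ell=\lambda(x)$ be large and put $w=2\ell^{1+\chi}$. By (4), uniformly in $x$,

$$P^x(|S_D-\phi(\ell)|\le w)\ge0.9 .$$

Split $S_D=S'+S''$ into the terms at most $2w$ and those above $2w$. These are independent compound Poisson sums. Represent $S''$ as the sum of the first $N$ terms of an i.i.d. sequence, with $N$ Poisson.

Given $S'$ and that sequence, at most one value of $N$ puts $S_D$ within $w$ of $\phi(\ell)$. So some value of $N$ has probability at least $0.9$. Every positive value has probability at most $e^{-1}$, so $P^x(N=0)\ge0.9$. Hence

$$P^x(|S'-\phi(\ell)|\le w)\ge0.8 .$$

By (3), $\operatorname{Var}^xS'=\ell E^x[\xi^2;\xi\le2w]\le Cw^2$. Chebyshev's inequality then gives $E^xS'\ge\phi(\ell)-Cw$. Since $E[S_D\mid\Lambda=\ell]=\phi(\ell)$, we obtain $\ell E[\xi;\xi>2w\mid\Lambda=\ell]\le Cw$. Together these bounds give

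$$E\bigl[\xi\min\{\xi,\ell^{1+\chi}\}\mid\Lambda=\ell\bigr]\le C\ell^{1+2\chi}.$$

For $v>0$, the function $t\min\{t,v\}$ is within a factor of two of the increasing convex function $t^2v/(t+v)$. Jensen's inequality therefore lets us replace $\xi$ by $\lambda(Y)$. Integrating against $\ell f(\ell)\,d\ell$ proves (11).

*Applying reciprocity.* Put $\Delta=\gamma-2\chi\in(0,1-\gamma)$, and note that $\omega>1-\Delta$. Let

$$M_L=\int_{\ell\in I_L}y\,\Pi(d\ell,dy)=\int_{I_L}r(\ell)\,\ell f(\ell)\,d\ell\asymp L^{1-a+\gamma}.$$

The range $y<\beta L^\gamma/4$ contributes at most $M_L/4$. By (11), so does the range $y>C_1L^{1-\Delta}$, for a large constant $C_1$ and all large $L$. The remaining range meets $O(\log L)$ dyadic intervals. Hence some $L'\in[\beta L^\gamma/8,\,C_1L^{1-\Delta}]$ satisfies

$$\Pi(I_{L'}\times I_L)=\Pi(I_L\times I_{L'})\ge\frac{L^{1-a+\gamma}}{CL'\log L}.$$

On the other hand, (11) at scale $L'$ gives

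$$L\min\{L,(L')^\omega\}\,\Pi(I_{L'}\times I_L)\le C(L')^{2-a+2\chi}.$$

Pass to a sequence along which $\log L'/\log L\to t\in[\gamma,1-\Delta]$. With $c=a-2-\gamma$, comparing exponents yields

$$\min\{1,\omega t\}-c\le t(1-c-\Delta).$$

Note that $0<(1-t)/t\le u$. There are two cases.

- If $\omega t\ge1$, then $0<t\Delta\le(c-1)(1-t)$. So $c>1$ and $\Delta\le(c-1)u$, which is equivalent to $\chi\ge\chi_2$.
- If $\omega t<1$, then $\omega=1+\chi$ and $0<t(\gamma-\chi)\le c(1-t)$. So $c>0$ and $\gamma-\chi\le cu$, which is equivalent to $\chi\ge\chi_1$.

Only the first case occurs for $\chi_S$. Letting $\chi$ decrease to the exponent under consideration completes the proof. ∎

### A.6 Proof of Theorem 4.1

**Upper bound.** By (F2), the set $\mathcal H=\{v:K\le D(v)<2K\}$ is nonempty. So (F1) gives $K^a=O(n)$.

By (F1), the $i$th largest degree is $O((n/i)^{1/a})$. A vertex of $\mathcal H$ has fewer than $2K$ neighbors, all distinct, so their degrees sum to $O(n^{1/a}K^{1-1/a})$. Comparison with (F3) gives $K^{1+a\gamma}=O(n)$.

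Now suppose $d=2+\gamma-a>0$. By (F2) and (F3),

$$\sum_{v\in\mathcal H}\sum_{v'\sim v}D(v)D(v')=\sum_{K\le k<2K}n(k)k^2T_k\ge C_0^{-2}nK^d .$$

Count the terms with $D(v')<\varepsilon K$ from their other end. By (F1) and (F3), they contribute at most

$$\sum_{j<\varepsilon K}n(j)j^2T_j\le Cn(\varepsilon K)^d .$$

Fix $\varepsilon$ so small that this is at most half the lower bound. Since the graph is simple, the remaining terms sum to at most

$$\Bigl(\sum_{v:D(v)\ge\varepsilon K}D(v)\Bigr)^2=O(n^2K^{2-2a}).$$

Thus $nK^d=O(n^2K^{2-2a})$, that is, $K^{a+\gamma}=O(n)$.

**Construction.** Let $K=2^I$ be the largest power of two not exceeding $\varepsilon n^\zeta$, where $\varepsilon$ is a small constant. For $1\le i\le I$, take disjoint sets $V_i$ of size $\lfloor n2^{-ai}/4\rfloor\asymp n2^{-ai}$.

Below we place core edges so that each vertex of $V_i$ has at most $2^i$ of them. We then attach private leaves to raise its degree to exactly $2^i$. This uses at most $n/3$ vertices in all. We pair the remaining vertices, leaving at most one isolated.

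Conditions (F1) and (F2) then hold. Also $T_1\asymp1$, because $\sum_i4^i|V_i|=O(n)$. Every $T_{2^i}$ is at least $1$, and the leaves contribute at most $1$ to it. It remains to choose the core so that $T_{2^i}\asymp2^{\gamma i}$.

*Case $a<2+\gamma$.* For small $\varepsilon$ we have $|V_i|>2^{\gamma i}$. Place a circulant graph of degree $2\lfloor2^{\gamma i-1}\rfloor$ on each $V_i$. Its contribution to $T_{2^i}$ equals that degree, so (F3) holds.

*Case $a\ge2+\gamma$.* Fix a large constant $i_0$. For $i_0\le i\le I$ put $j=\lfloor\gamma i\rfloor$. Join each vertex of $V_i$ to $2^{i-1}$ vertices of $V_j$, running through $V_j$ cyclically. Since $K^{1+a\gamma}\le\varepsilon^{1+a\gamma}n$, we have $|V_j|\ge2^{i-1}$, so no edge is repeated.

A vertex of $V_j$ receives at most

$$\bigl\lceil2^{i-1}|V_i|/|V_j|\bigr\rceil\le1+C2^{j-(a-1)(i-j)}$$

edges from level $i$. At most $\lceil1/\gamma\rceil$ levels share the same $j$. For large $i_0$, the vertex therefore receives at most $2^{j-1}$ edges in total, and its core degree is at most $2^j$.

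The edges sent by level $i$ contribute $2^{\lfloor\gamma i\rfloor-1}$ to $T_{2^i}$. The edges received by level $j$ from level $i$ contribute to $T_{2^j}$ at most

$$2^{2i-j}|V_i|/|V_j|=O\bigl(2^{(2-a)i+(a-1)j}\bigr)=O(2^{\chi_1j})=O(2^{\gamma j}).$$

Here we used $i\ge j/\gamma$ and $\chi_1\le\gamma$. The finitely many levels below $i_0$ affect only the constant in the lower bound. Hence (F3) holds with a constant depending only on $a$ and $\gamma$. ∎
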